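\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openquestion}[theorem]{Open Question}

\newcommand{\s}[1]{\mathfrak{#1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\Aut}{\mathrm{Aut}}

\begin{document}

\title[Short Proofs for Blow-ups and Sandwiches]{Short Proofs for Blow-ups and Sandwiches in Infinite-Domain Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinsker, Rydval, Sch\"obi, Spiess, and Winkler reduced the Bodirsky-Pinsker conjecture to templates without algebraicity, and to templates with essentially injective polymorphisms, by blowing up each element to an infinite set. Their proof that the blow-up does not create a pp-construction of $\s K_3$ rests on the pseudo-Siggers theorem and its converse for $\omega$-categorical structures of slow orbit growth.

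We replace this step by a direct argument on a single primitive positive formula, valid for every countable structure with a finite relational signature. Both reduction theorems then follow from the definitions and the finite Ramsey theorem.

We also shorten the proof of their third main theorem: every template of the conjecture without a constant endomorphism is, up to Datalog-reductions, sandwiched by a finite promise template that is not finitely tractable. This proof, like the original one, uses the cyclic terms theorem of Barto and Kozik.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Bodirsky-Pinsker conjecture}
The \emph{Constraint Satisfaction Problem} $\CSP(\s A)$ of a relational structure $\s A$ is to decide whether a finite input structure has a homomorphism to $\s A$. It is NP-hard whenever $\s A$ \emph{pp-constructs} the triangle $\s K_3$~\cite{BOP}. Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved that it is in P for all other finite $\s A$. The conjecture of Bodirsky and Pinsker (see~\cite{BPP,BKOPP}) predicts the same dividing line for reducts of finitely bounded homogeneous structures.

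Many tools for such templates require the absence of algebraicity. Pinsker, Rydval, Sch\"obi, Spiess, and Winkler~\cite{PRSSW} showed that this assumption is harmless, using the following wreath products. For a structure $\s B$, let $\pi\colon\Q\times B\to B$ be the projection, and call the sets $\Q\times\{b\}$ \emph{fibres}. The \emph{blow-up} $\s B^*$ has domain $\Q\times B$. Its relations are the preimages under $\pi$ of the relations of $\s B$, the kernel $E$ of $\pi$, and $\neq$. The \emph{ordered blow-up} $\s B^<$ has in addition the relation
\[(q,b)<(q',b')\quad\Longleftrightarrow\quad b=b'\text{ and }q<q'.\]
Both structures have a second version, which is expanded by
\[I_4=\{(x,y,u,v)\mid x=y\Rightarrow u=v\}.\]
In~\cite{PRSSW} the first versions are written $(\Q\wr\s B,\neq)$ and $((\Q;<)\wr\s B,\neq)$.

\subsection{Promise CSPs}
Let $\s S_1\to\s S_2$ be finite structures, where an arrow means that a homomorphism exists. In $\PCSP(\s S_1,\s S_2)$ one has to tell the inputs that map to $\s S_1$ from those that do not map to $\s S_2$. A \emph{cheese} for this problem is a structure $\s D$ with $\s S_1\to\s D\to\s S_2$; any algorithm for $\CSP(\s D)$ solves the PCSP. The PCSP is \emph{not finitely tractable} if all its finite cheeses have NP-complete CSPs. Barto~\cite{Barto} found a tractable PCSP of this kind, and Mottet~\cite{Mottet} found examples with a tractable cheese in the scope of the conjecture. The blow-up is used in~\cite{PRSSW} to obtain such examples systematically.

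\subsection{Contributions}
We give shorter proofs of the three main theorems of~\cite{PRSSW}. Throughout, structures are non-empty, countable, and have a finite relational signature. A structure is \emph{non-contractible} if it has no constant endomorphism. The remaining terms are defined in Section~\ref{sec:prelim}.

\subsubsection{Orbit growth is irrelevant}
The first statement combines Theorems~1.5 and~1.7 of~\cite{PRSSW}.

\begin{theorem}\label{thm:blowup}
The following holds for the blow-ups both with and without $I_4$. For every structure $\s B$:
\begin{enumerate}
\item\label{i:alg} $\s B^<$ is countably infinite, has a finite signature, and has no algebraicity.
\item\label{i:cat} $\s B^<$ is $\omega$-categorical if $\s B$ is.
\item\label{i:hom} $\s B^<$ is homogeneous if $\s B$ is, and then it is Ramsey exactly when $\s B$ is.
\item\label{i:fb} $\s B^<$ is finitely bounded if $\s B$ is.
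\end{enumerate}
For every non-contractible reduct $\s A$ of $\s B$:
\begin{enumerate}\setcounter{enumi}{4}
\item\label{i:inj} $\s A^*$ is a non-contractible reduct of $\s B^<$. It is CSP-injective in the version without $I_4$, and Pol-injective in the version with $I_4$.
\item\label{i:dat} There are Datalog-reductions both ways between $\CSP(\s A)$ and $\CSP(\s A^*)$.
\item\label{i:core} $\s A^*$ is $\omega$-categorical if $\s A$ is, and then it is a model-complete core exactly when $\s A$ is.
\item\label{i:K3} $\s A^*$ pp-constructs $\s K_3$ exactly when $\s A$ does.
\end{enumerate}
\end{theorem}

The deep part of the original proof is item~\ref{i:K3}. There one passes to the model-complete core~\cite{Cores}, obtains a pseudo-Siggers polymorphism from the theorem of Barto and Pinsker~\cite{BP}, lifts it to the blow-up, and returns to pp-constructions by a theorem of Barto, Kompatscher, Ol\v s\'ak, Pham, and Pinsker~\cite{BKOPP}. Accordingly, item~\ref{i:K3} is stated in~\cite{PRSSW} for structures whose number of orbits of $d$-tuples grows slower than $2^{2^d}$.

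We use none of these results and need no assumption on orbits, not even $\omega$-categoricity. Take a formula that defines a graph containing a triangle over $\s A^*$, and record the equalities between its variables that hold on all six ordered edges. These equalities settle every atom $\neq$ and $I_4$, and their pattern is shared by all edges of an infinite clique. What remains of the formula is a pp-construction in $\s A$.

For item~\ref{i:hom}, one application of Ramsey's theorem takes the place of the Kechris-Pestov-Todor\v cevi\'c correspondence~\cite{KPT} and the closure properties of extremely amenable groups.

\subsubsection{One fibre is enough}
The second statement is Theorem~1.9 of~\cite{PRSSW}.

\begin{theorem}\label{thm:sandwich}
Let $\s B$ be finitely bounded and homogeneous, with a non-contractible reduct $\s A$. There are a finitely bounded homogeneous $\s B'$, a reduct $\s A'$ of $\s B'$, a Datalog-reduction $\mathcal J$ from $\CSP(\s A)$ to $\CSP(\s A')$, and a Datalog-reduction $\mathcal J'$ in the other direction, such that for each $n\in\N$ there are finite $\s S_1,\s S_2$ for which the following holds.
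\begin{enumerate}
\item\label{s:cheese} $\s S_1\to\s A'\to\s S_2$, so $\mathcal J'$ reduces $\PCSP(\s S_1,\s S_2)$ to $\CSP(\s A)$.
\item\label{s:red} If an instance $\s X$ maps to a substructure of $\s A$ with at most $n$ elements, then $\mathcal J(\s X)\to\s S_1$. If $\s X\nrightarrow\s A$, then $\mathcal J(\s X)\nrightarrow\s S_2$.
\item\label{s:hard} All finite cheeses for $\PCSP(\s S_1,\s S_2)$ pp-construct $\s K_3$, so this problem is not finitely tractable.
\item\label{s:K3} $\s A'$ pp-constructs $\s K_3$ exactly when $\s A$ does.
\item\label{s:core} $\s A'$ is a model-complete core if $\s A$ is.
\item\label{s:ramsey} $\s B'$ is Ramsey if $\s B$ is.
\end{enumerate}
\end{theorem}

The proof in~\cite{PRSSW} orders the whole blow-up by a generic superposition with $(\Q;<)$, and keeps the Ramsey property by a transfer theorem of Bodirsky~\cite{NewRamsey}. We observe that the obstruction to finite cheeses fits into a single fibre, which is already ordered. This removes the superposition and the transfer theorem. We also do without the lifting of height-1 identities.

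\subsection{Related work}
The constructions and statements are those of~\cite{PRSSW}, except for the greater generality of Theorem~\ref{thm:blowup}(\ref{i:K3}). Our verification of the routine items, including the Datalog-reductions, condenses theirs.

Combining the six edges of a triangle is the idea behind the identity of Siggers~\cite{Siggers}. The closest precedent we know for our argument is due to Mottet, Nagy, Pinsker, and Wrona~\cite{MNPW}, who remove $\neq$ from pp-constructions of linear equations in templates for the logic MMSNP by working with the defining formulas. For finite $\s A$, Rydval and Spiess~\cite[Thm.~4]{RS} use cyclic polymorphisms to turn any consistency reduction from 3-colouring into a pp-construction of $\s K_3$.

That wreath products preserve the Ramsey property is known~\cite{Scow,Bodor}, and our proof is a variant of the usual product argument (cf.~\cite{JLNW}). The effect of $I_4$ on polymorphisms is from~\cite{BCP}. Section~\ref{sec:sandwich} uses a form of the full powers of~\cite[Sect.~3.5]{Book} and the reduction to orbits of Bodirsky and Mottet~\cite{BM}; we prove what we need about both. The use of a linear order against cyclic polymorphisms comes from~\cite{Mottet,PRSSW}.

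\subsection{Organization of this paper}
Section~\ref{sec:prelim} fixes terminology. Sections~\ref{sec:blowup} and~\ref{sec:sandwich} prove Theorems~\ref{thm:blowup} and~\ref{thm:sandwich}, respectively. Section~\ref{sec:conclusion} contains a remark and a question.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, apply maps to tuples component-wise, and identify subsets of a structure with the substructures they induce. The complete loopless graph on $\N$ is $\s K_\omega$.

\subsection{Relational structures}
A \emph{reduct} arises by forgetting relations. A structure $\s C$
\begin{itemize}
\item has \emph{no algebraicity} if the pointwise stabilizer in $\Aut(\s C)$ of any finite set fixes no further element;
\item is \emph{$\omega$-categorical} if $\Aut(\s C)$ has finitely many orbits on each $C^d$, and is then a \emph{model-complete core} if each endomorphism agrees on each finite set with some automorphism;
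\item is \emph{homogeneous} if isomorphisms between finite substructures extend to automorphisms (which makes $\s C$ and its reducts $\omega$-categorical);
\item is \emph{CSP-injective} if every finite $\s X\to\s C$ has an injective homomorphism to $\s C$;
\item is \emph{Pol-injective} if every \emph{polymorphism}, that is, homomorphism $\s C^k\to\s C$, is injective up to dummy variables.
\end{itemize}
A homogeneous $\s C$ is \emph{Ramsey} if for all finite $\s S,\s M\subseteq\s C$ and all $k$ there is a finite \emph{witness} $\s L\subseteq\s C$: for each $k$-colouring of the embeddings $\s S\to\s L$, there is an embedding $e\colon\s M\to\s L$ such that $e\circ w$ has the same colour for all embeddings $w\colon\s S\to\s M$.

\subsection{Finite boundedness}
Call a property of finite structures \emph{local} if, for some $d$, a structure has it exactly when all its substructures of size at most $d$ do. Universal sentences define local properties, and finite conjunctions of local properties are local. A structure $\s C$ is \emph{finitely bounded} if embeddability into $\s C$ is local.

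Let $\rho$ be the signature of $\s C$, and let $\doteq$ be a new binary symbol, read as equality in $\s C$. The \emph{pullback} of $\s C$ along a map $g\colon X\to C$ is the $(\rho\cup\{\doteq\})$-structure on $X$ whose relations are the preimages under $g$ of those of $\s C$.

\begin{lemma}\label{lem:pullback}
Let $d\geq3$ witness that $\s C$ is finitely bounded and exceed all arities in $\rho$. A finite structure is a pullback of $\s C$ if all its substructures of size at most $d$ are. In particular, being a pullback of $\s C$ is local.
\end{lemma}
\begin{proof}
Since $d\geq3$, the relation $\doteq$ is an equivalence. Since $d$ exceeds the arities, replacing one entry of a tuple by an equivalent element does not affect any relation. A set of representatives of the classes embeds into $\s C$, because its subsets of size at most $d$ do. Compose this embedding with the map sending each element to its representative.
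\end{proof}

\subsection{Constructions and reductions}
A \emph{pp-formula} is an existentially quantified conjunction of atoms, equalities included. A \emph{pp-power} of $\s C$ is a structure on some $C^d$ whose relations are defined by pp-formulas in $\s C$. We say that $\s C$ \emph{pp-constructs} $\s D$ if $\s D\to\s P\to\s D$ for some pp-power $\s P$ of $\s C$. This relation is transitive~\cite{BOP}, since pp-formulas can be substituted into one another and are preserved by homomorphisms.

A \emph{Datalog-reduction} is a many-one reduction whose output is interpreted in its input by Datalog programs. Such reductions compose, and the CSP of a pp-power of $\s C$ Datalog-reduces to $\CSP(\s C)$ by the usual gadget replacement~\cite{ABD,DO}.\footnote{To make copies of variables, \cite{ABD} allows parameters and finitely many exceptions, and \cite{DO} allows disjoint unions. We need this only for $\mathcal J'$, where \cite{PRSSW} relies on the same fact.}

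The following theorem, in the formulation provided by~\cite{BOP}, is used only for Theorem~\ref{thm:sandwich}(\ref{s:hard}).

\begin{theorem}[Barto and Kozik~\cite{BK}]\label{thm:cyclic}
A finite structure that does not pp-construct $\s K_3$ has a polymorphism $f$ of some arity $p\geq2$ satisfying $f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$.
\end{theorem}

\section{Blowing up a template}\label{sec:blowup}

In this section $I_4$ may be present or absent, and $\tau$ denotes the signature of $\s A$.

\subsection{From a triangle to an infinite clique}

\begin{proposition}\label{prop:main}
Let the digraph $\s G$ be a pp-power of $\s A^*$ with $\s K_3\to\s G$. Then $\s A$ has a pp-power $\s H$ with $\s K_3\to\s H$ and $\s K_\omega\times\s H\to\s G$.
\end{proposition}
\begin{proof}
Let $\exists\bar z\,\psi(\bar x,\bar y,\bar z)$ define the edges of $\s G$, where $\bar x,\bar y$ have length $d$ and $\psi$ is a conjunction of atoms. Let $V$ be the set of variables in $\bar x,\bar y,\bar z$, and let $\bar c_1,\bar c_2,\bar c_3$ be the images of the vertices of $\s K_3$. For distinct $r,s\in[3]$, choose an assignment $w_{rs}\colon V\to\Q\times A$ that satisfies $\psi$ and sends $(\bar x,\bar y)$ to $(\bar c_r,\bar c_s)$. Put
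\[u\approx v\quad\Longleftrightarrow\quad w_{rs}(u)=w_{rs}(v)\text{ for all six pairs }(r,s).\]
Let $\psi'$ consist of the $\tau$-atoms of $\psi$ and the equalities $u=v$ for which $u\approx v$ or $E(u,v)$ is an atom of $\psi$. Let $\s H$ be the digraph on $A^d$ defined by $\exists\bar z\,\psi'$. Every $\pi\circ w_{rs}$ satisfies $\psi'$, so $\s K_3\to\s H$.

We first show:
\begin{equation}\label{eq:lift}
\parbox{0.82\textwidth}{if $\lambda\colon V\to\Q$ has kernel $\approx$ and $h\colon V\to A$ satisfies $\psi'$, then $v\mapsto(\lambda(v),h(v))$ satisfies $\psi$.}
\end{equation}
The atoms with symbols in $\tau\cup\{E\}$ hold because of $h$. The other atoms depend only on the kernel of the assignment, which is $\approx$ since $h$ is constant on $\approx$-classes. They hold under every $w_{rs}$. So an atom $u=v$ gives $u\approx v$, an atom $u\neq v$ gives $u\not\approx v$, and an atom $I_4(u,v,u',v')$ gives $u\approx v\Rightarrow u'\approx v'$. This proves~\eqref{eq:lift}.

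Next we determine $\approx$ on the free variables. Let $\gamma_i=(c_{1,i},c_{2,i},c_{3,i})$ for $i\in[d]$. Each of $x_i\approx x_j$ and $y_i\approx y_j$ is equivalent to $\gamma_i=\gamma_j$. On the other hand, $x_i\approx y_j$ is equivalent to
\[c_{1,i}=c_{2,j}=c_{3,i}=c_{1,j}=c_{2,i}=c_{3,j},\]
that is, to $\gamma_i$ and $\gamma_j$ being the same \emph{constant} triple. Choose rationals $q_{t,i}$, for $t\in\N$ and $i\in[d]$, such that
\[q_{t,i}=q_{t',j}\quad\Longleftrightarrow\quad\gamma_i=\gamma_j\text{ and }(t=t'\text{ or }\gamma_i\text{ is constant}).\]
This is possible because the right-hand side is an equivalence relation on $\N\times[d]$. For $t\neq t'$, the assignment $x_i\mapsto q_{t,i}$, $y_i\mapsto q_{t',i}$ has kernel $\approx$ on the free variables, so it extends to some $\lambda\colon V\to\Q$ with kernel $\approx$. By~\eqref{eq:lift}, the map
\[(t,\bar a)\longmapsto\big((q_{t,1},a_1),\dots,(q_{t,d},a_d)\big)\]
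is therefore a homomorphism $\s K_\omega\times\s H\to\s G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blowup}(\ref{i:K3})]
The maps $\pi$ and $a\mapsto(0,a)$ are homomorphisms between $\s A$ and the $\tau$-reduct of $\s A^*$. Thus $\s A^*$ pp-constructs $\s A$, which gives one direction.

Conversely, let $\s K_3\to\s G\to\s K_3$ for a pp-power $\s G$ of $\s A^*$, and take $\s H$ from Proposition~\ref{prop:main}. A loop in $\s H$ would give $\s K_\omega\to\s G\to\s K_3$, which is impossible. Hence any injection of $H$ into $\N$ is a homomorphism $\s H\to\s K_\omega$, and
\[\s K_3\to\s H\to\s K_\omega\times\s H\to\s G\to\s K_3.\qedhere\]
\end{proof}

\subsection{The remaining properties}
A map $e$ between subsets of a blow-up \emph{lies over} a map $u$ if $\pi(e(x))=u(\pi(x))$ for all $x$ in its domain.

\begin{lemma}\label{lem:extend}
An injection between finite subsets of $\Q\times B$ that lies over some $\alpha\in\Aut(\s B)$ extends to an automorphism of $\s B^*$. If it preserves $<$, then it extends to an automorphism of $\s B^<$.
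\end{lemma}
\begin{proof}
On the fibre of $b$, the map is given by a finite partial injection of $\Q$. Extend this to a permutation $\beta_b$ of $\Q$, increasing in the second case, and take $(q,b)\mapsto(\beta_b(q),\alpha(b))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blowup}(\ref{i:alg})--(\ref{i:core})]
\emph{Item~\ref{i:alg}.} Apply Lemma~\ref{lem:extend} to a map that fixes a given finite set and moves one further point slightly within its fibre. The other two assertions are clear.

\smallskip\emph{Item~\ref{i:cat}.} By Lemma~\ref{lem:extend}, the orbit of a tuple is determined by the orbit of its projection and the $<$-atoms it satisfies.

\smallskip\emph{Item~\ref{i:hom}.} An isomorphism between finite substructures of $\s B^<$ lies over an isomorphism between their projections. The latter extends to an automorphism of $\s B$, so Lemma~\ref{lem:extend} gives homogeneity.

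Suppose that $\s B^<$ is Ramsey, and let $\s S,\s M\subseteq\s B$ be finite. If $\s L$ is a witness for $\{0\}\times S$ and $\{0\}\times M$, then $\pi(\s L)$ is a witness for $\s S$ and $\s M$: give each embedding into $\s L$ the colour of its projection, and project a monochromatic copy of $\{0\}\times M$.

Suppose that $\s B$ is Ramsey. Let $\s S,\s M\subseteq\s B^<$ be finite, where we may assume $|S|\leq|M|$. Take a witness $\s L$ for $\pi(\s S)$, $\pi(\s M)$ and $k$ colours, and fix any linear order on $L$. For a finite $\s X\subseteq\s B^<$, an embedding $u\colon\pi(\s X)\to\s L$, and a set $T=\{t_1<\dots<t_{|X|}\}\subseteq\N$, define an embedding $u_T\colon\s X\to\s B^<$ as follows. Sort the elements $x\in X$ by $u(\pi(x))$, breaking ties by $<$, and send the $j$-th element $x$ to $(t_j,u(\pi(x)))$.

We claim that $[N]\times L$ is a witness for large $N$. Given a $k$-colouring $\chi$ of the embeddings of $\s S$ into it, colour each $|S|$-element set $T\subseteq[N]$ by the function $u\mapsto\chi(u_T)$. The number of such functions does not depend on $N$. Ramsey's theorem therefore gives a set $U\subseteq[N]$ of size $|M|$ all of whose $|S|$-element subsets receive the same function $\chi'$. This $\chi'$ is a $k$-colouring of the embeddings $\pi(\s S)\to\s L$, so some embedding $v\colon\pi(\s M)\to\s L$ is monochromatic for it. Any embedding $w\colon\s S\to\s M$ lies over an embedding $w'\colon\pi(\s S)\to\pi(\s M)$, and $v_U\circ w=(v\circ w')_T$ for some $T\subseteq U$. Hence $\chi(v_U\circ w)=\chi'(v\circ w')$ does not depend on $w$.

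\smallskip\emph{Item~\ref{i:fb}.} A finite structure embeds into $\s B^<$ exactly when three conditions hold: $\neq$ and $I_4$ have their intended meaning; $<$ is a union of strict linear orders, one on each $E$-class; and the remaining relations form a pullback of $\s B$, with $E$ as $\doteq$. The first two are expressed by universal sentences, and the third is local by Lemma~\ref{lem:pullback}.

\smallskip\emph{Item~\ref{i:inj}.} Clearly $\s A^*$ is a reduct of $\s B^<$, and $\neq$ excludes constant endomorphisms. Without $I_4$, a homomorphism into $\s A^*$ remains one when its first coordinates are replaced by pairwise distinct rationals. With $I_4$, let $f$ be a polymorphism with $f(\bar a)=f(\bar b)$ and $a_i\neq b_i$. If $\bar c$ and $\bar c'$ differ only at position $i$, then $(a_j,b_j,c_j,c'_j)\in I_4$ for all $j$, whence $f(\bar c)=f(\bar c')$. So the $i$-th variable is a dummy.

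\smallskip\emph{Item~\ref{i:dat}.} An instance $\s X$ of $\CSP(\s A)$ is reduced to its expansion $\s X^\circ$ by empty relations. This is correct because $\s A$ and the $\tau$-reduct of $\s A^*$ map to each other.

Now let $\s X$ be an instance of $\CSP(\s A^*)$. Let $\approx$ be the least equivalence on $X$ such that $I_4(x,y,u,v)$ and $x\approx y$ imply $u\approx v$. Let $\sim$ be the least equivalence containing $\approx$ and $E^{\s X}$. Both are definable in Datalog. Call a pair in ${\neq}^{\s X}\cap{\approx}$ a \emph{conflict}, and let $\s Y$ be the $\tau$-reduct of $\s X$ factored by $\sim$.

If $g\colon\s X\to\s A^*$ is a homomorphism, then $g$ is constant on $\approx$-classes and $\pi\circ g$ is constant on $\sim$-classes. So there is no conflict and $\s Y\to\s A$. Conversely, suppose there is no conflict and $h\colon\s Y\to\s A$ is a homomorphism. Take $\lambda\colon X\to\Q$ with kernel $\approx$. Then $x\mapsto(\lambda(x),h([x]_\sim))$ has kernel $\approx$ and is a homomorphism $\s X\to\s A^*$. The reduction outputs $\s Y$, with all relations made full if there is a conflict. In that case the output does not map to $\s A$, as $\s A$ is non-contractible.

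\smallskip\emph{Item~\ref{i:core}.} As a reduct of $\s A^<$, the structure $\s A^*$ is $\omega$-categorical by item~\ref{i:cat}. An endomorphism $e$ of $\s A^*$ preserves $\neq$ and $E$. It is thus injective and lies over an endomorphism $u$ of $\s A$, which is an automorphism if $e$ is. Every endomorphism $u$ occurs in this way: take $e(x)=(\iota(x),u(\pi(x)))$ for an injection $\iota\colon\Q\times A\to\Q$. By Lemma~\ref{lem:extend}, $e$ agrees with an automorphism on a finite set $F$ exactly when $u$ agrees with an automorphism on $\pi(F)$.
\end{proof}

\section{Sandwiches from a single fibre}\label{sec:sandwich}

Let $\s A$ and $\s B$ be as in Theorem~\ref{thm:sandwich}. We use the blow-ups without $I_4$. By Theorem~\ref{thm:blowup}, $\s C=\s B^<$ is finitely bounded and homogeneous. Let $\rho$ be its signature, and fix $d$ as in Lemma~\ref{lem:pullback}.

\subsection{Tuples and their orbits}
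For a $d$-tuple $\bar x$ and a map $\mu\colon[d]\to[d]$, write $\bar x\mu=(x_{\mu(1)},\dots,x_{\mu(d)})$. Let $\kappa_i$ be the constant map with value $i$. For $\s X$ in the signature of $\s A^*$, let $\s X^{[d]}$ be the structure on $X^d$ with the relations
\[P_R=\{\bar x\mid(x_1,\dots,x_k)\in R^{\s X}\}\qquad\text{and}\qquad G_\mu=\{(\bar x,\bar x\mu)\mid\bar x\in X^d\},\]
for each symbol $R$, of arity $k$ say, and each $\mu\colon[d]\to[d]$. We set $\s A'=(\s A^*)^{[d]}$.

\begin{lemma}\label{lem:power}
The homomorphisms $\s X^{[d]}\to\s Y^{[d]}$ are precisely the component-wise actions of the homomorphisms $\s X\to\s Y$.
\end{lemma}
\begin{proof}
Given $h\colon\s X^{[d]}\to\s Y^{[d]}$, let $g(x)$ be the first entry of $h(x,\dots,x)$. As $h(\bar x)\kappa_i=h(\bar x\kappa_i)$, the $i$-th entry of $h(\bar x)$ is $g(x_i)$. The relations $P_R$ make $g$ a homomorphism. The converse is clear.
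\end{proof}

Let $\s B'$ be the expansion of $\s A'$ by the relations
\[R_{i_1\dots i_k}=\{(\bar c_1,\dots,\bar c_k)\mid\s C\models R(c_{1,i_1},\dots,c_{k,i_k})\}\]
for all $R\in\rho\cup\{\doteq\}$ and $i_1,\dots,i_k\in[d]$, where $k$ is the arity of $R$.

\begin{lemma}\label{lem:scope}
$\s B'$ is homogeneous and finitely bounded. It is Ramsey if $\s C$ is.
\end{lemma}
\begin{proof}
The relations $P_R$ and $G_\mu$ have quantifier-free definitions from the new ones, so we may ignore them. For finite $\s S\subseteq\s B'$, let $\underline{\s S}\subseteq\s C$ consist of the entries of its elements. The embeddings $\s S\to\s B'$ are precisely the component-wise actions of the embeddings $\underline{\s S}\to\s C$. Hence $\s B'$ is homogeneous, and if $\s L$ is a Ramsey witness for $\underline{\s S}$ and $\underline{\s M}$, then $L^d$ is one for $\s S$ and $\s M$.

For a finite structure $\s Y$ with the new relations, define $\widetilde{\s Y}$ on $Y\times[d]$ by
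\[\widetilde{\s Y}\models R((y_1,i_1),\dots,(y_k,i_k))\quad\Longleftrightarrow\quad\s Y\models R_{i_1\dots i_k}(y_1,\dots,y_k).\]
Maps $Y\to C^d$ correspond to maps $Y\times[d]\to C$. Thus $\s Y$ embeds into $\s B'$ exactly when $\widetilde{\s Y}$ is a pullback of $\s C$ and no distinct $y,y'$ satisfy $(y,i)\doteq(y',i)$ for all $i$. The first condition is local by Lemma~\ref{lem:pullback}, and the second is universal.
\end{proof}

Let $\s S_2$ be the factor of $\s A'$ by the orbits of $\Aut(\s C)$ on $C^d$; its relations are the images of those of $\s A'$. It is finite because $\s C$ is $\omega$-categorical.

\begin{lemma}\label{lem:orbits}
Let $\s X$ be finite and $h\colon\s X^{[d]}\to\s S_2$ a homomorphism. There is a homomorphism $g\colon\s X\to\s A^*$ with $g(\bar x)\in h(\bar x)$ for all $\bar x\in X^d$.
\end{lemma}
\begin{proof}
Define a $(\rho\cup\{\doteq\})$-structure $\s Y$ on $X$ by letting $R(x_1,\dots,x_k)$ hold if the tuples in the orbit $h(x_1,\dots,x_k,x_k,\dots,x_k)$ satisfy $R$ on their first $k$ entries. Let $\bar x\in X^d$ and $\bar c\in h(\bar x)$. Since $h$ preserves $G_\mu$, we have $\bar c\mu\in h(\bar x\mu)$ for every $\mu$. With $\mu=(i_1,\dots,i_k,i_k,\dots,i_k)$, this gives
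\begin{equation}\label{eq:orbit}
\s Y\models R(x_{i_1},\dots,x_{i_k})\quad\Longleftrightarrow\quad\s C\models R(c_{i_1},\dots,c_{i_k}).
\end{equation}
In particular $\doteq$ is reflexive in $\s Y$, so $x_i=x_j$ implies $c_i=c_j$. Thus $x_i\mapsto c_i$ is a well-defined map, and the substructure of $\s Y$ on $\{x_1,\dots,x_d\}$ is the pullback along it. By Lemma~\ref{lem:pullback}, $\s Y$ is the pullback along some $g\colon X\to C$. By~\eqref{eq:orbit} and homogeneity, $g(\bar x)$ lies in the orbit of $\bar c$. Finally, $g$ preserves each relation $R$ of $\s X$ because $h$ preserves $P_R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sandwich}}
The structure $\s A'$ is a pp-power of $\s A^*$. Together with Theorem~\ref{thm:blowup}(\ref{i:dat}), this provides $\mathcal J'$. Put $\mathcal J(\s X)=(\s X^\circ)^{[d]}$, where $\s X^\circ$ is again the expansion by empty relations. This map is defined by conjunctions of atoms, and it is a reduction by Lemma~\ref{lem:power}.

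Given $n$, choose a finite non-empty $F\subseteq A$ containing a copy of every substructure of $\s A$ of size at most $n$; there are finitely many up to isomorphism. Let $\s S$ be the substructure of $\s A^*$ on $[3]\times F$, and set $\s S_1=\s S^{[d]}$.

\smallskip\emph{Items~\ref{s:cheese} and~\ref{s:red}.} By construction, $\s S_1$ is a substructure and $\s S_2$ a factor of $\s A'$. If $\s X$ maps to a substructure of $\s A$ of size at most $n$, then $\s X^\circ\to\s S$, so $\mathcal J(\s X)\to\s S_1$. If $\mathcal J(\s X)\to\s S_2$, then $\s X^\circ\to\s A^*$ by Lemma~\ref{lem:orbits}, so $\s X\to\s A$.

\smallskip\emph{Item~\ref{s:hard}.} Suppose that a finite cheese $\s D$ does not pp-construct $\s K_3$, and take $f$ of arity $p$ from Theorem~\ref{thm:cyclic}. Transposing matrices identifies $(\s S^p)^{[d]}$ with $\s S_1^p$, so we obtain a homomorphism
\[h\colon(\s S^p)^{[d]}\cong\s S_1^p\to\s D^p\xrightarrow{\ f\ }\s D\to\s S_2.\]
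It satisfies $h(\sigma x_1,\dots,\sigma x_d)=h(x_1,\dots,x_d)$, where $\sigma$ is the cyclic shift of $S^p$. Let $g\colon\s S^p\to\s A^*$ be given by Lemma~\ref{lem:orbits}. For all $x,y\in S^p$, the pairs $(g(x),g(y))$ and $(g(\sigma x),g(\sigma y))$ then lie in the same orbit of $\Aut(\s C)$.

Fix $a\in F$. Since cycles are 3-colourable, there is an $x\in([3]\times\{a\})^p$ that differs from $\sigma x$ in every coordinate. The pair $(x,\sigma x)$ satisfies $E$ and $\neq$ in $\s S^p$. So $g(x)$ and $g(\sigma x)$ are distinct points of one fibre, say $g(x)<g(\sigma x)$; the other case is symmetric. Shifting repeatedly yields
\[g(x)<g(\sigma x)<\dots<g(\sigma^px)=g(x),\]
a contradiction.

\smallskip\emph{Item~\ref{s:K3}.} In $\s A'$, the formulas $\exists y\,\big(P_R(y)\wedge\bigwedge_{i\leq k}G_{\kappa_i}(y,x_i)\big)$ define a copy of $\s A^*$ on the constant tuples and leave all other elements isolated. Hence $\s A'$ and $\s A^*$ pp-construct each other, and Theorem~\ref{thm:blowup}(\ref{i:K3}) applies.

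\smallskip\emph{Items~\ref{s:core} and~\ref{s:ramsey}.} By Lemma~\ref{lem:power}, the endomorphisms and automorphisms of $\s A'$ are those of $\s A^*$ acting on tuples, so item~\ref{s:core} follows from Theorem~\ref{thm:blowup}(\ref{i:core}). Item~\ref{s:ramsey} follows from Theorem~\ref{thm:blowup}(\ref{i:hom}) and Lemma~\ref{lem:scope}.\qed

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Binary injections are free}
Corollary~1.8 of~\cite{PRSSW} provides a binary injective polymorphism of the blow-up with $I_4$ when $\s A$ does not pp-construct $\s K_3$. One can be written down for every $\s A$: take $(x,y)\mapsto(\iota(x,y),\pi(x))$ for an injection $\iota\colon(\Q\times A)^2\to\Q$. Injectivity takes care of $\neq$ and $I_4$, and the second coordinate takes care of the other relations.

\subsection{Are cyclic terms necessary?}
Theorem~\ref{thm:cyclic} is the only result from the structure theory of finite algebras that remains in our proofs. It would be interesting to replace it, too, by an argument on formulas.

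\begin{openquestion}
Is there an elementary way to read off a pp-construction of $\s K_3$ from a finite cheese for the templates $(\s S_1,\s S_2)$ of Section~\ref{sec:sandwich}?
\end{openquestion}

\end{document}
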